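# Convex formulations in minimum compliance topology optimization of frames: existence for slender structures and impossibility in general

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimum compliance design of trusses is a semidefinite program, but no convex formulation has been available for frames with continuous cross-sections. We construct one for slender structures. For every ground structure and almost all element costs, there is a volume threshold below which a semidefinite program with matrices of linear order returns the unique global optimum. The threshold is the same for all loads that the pin-jointed structure can carry. Below it, the second member of the moment-sum-of-squares hierarchy is exact as well. The exceptional costs cannot be dispensed with. We show that every compact semialgebraic set is, up to scaling and translation, a projection of the set of optimal designs of a plane frame. It follows that some frame with multiple load cases has no semidefinite formulation of any size, however slender it is. Finally, we settle the question of finite termination of the hierarchy under fixed loads. It terminates for almost all costs at every volume, even when nodes vanish, but it never terminates on a three-element frame with a unique optimum.

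**Keywords** discrete topology optimization, frame structures, exact relaxation, semidefinite representability, universality, finite convergence

## 1 Introduction

The layout theory of bar structures goes back to Michell (1904). It became a computational discipline when Dorn et al. (1964) restricted the design to a finite ground structure. For trusses, its success rests on convexity: the stiffness is linear in the areas, so compliance minimization is a conic program for any number of load cases (Achtziger et al. 1992; Ben-Tal and Nemirovski 2001).

Rigid joints add a bending stiffness that is quadratic or cubic in the areas, and convexity is lost. Tyburec et al. (2021) wrote the frame problem as a polynomial matrix inequality and solved small instances globally by the moment-sum-of-squares hierarchy. The approach has since been extended to weight minimization and dynamics (Tyburec et al. 2023, 2024, 2026) and accelerated by sparsity (Handa et al. 2025a,b). Branch-and-bound is an alternative (Toragay et al. 2022). As far as we know, no relaxation of fixed degree has been proved exact for a general class of frames.

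General results on polynomial optimization leave this gap open. Nie (2014) proved finite convergence under the classical optimality conditions, without a bound on the degree. The matrix version of Huang and Nie (2024) needs a nondegeneracy condition, which fails for Euler–Bernoulli frames as soon as the optimum removes a free node. Cifuentes et al. (2022) gave conditions under which an exact relaxation stays exact near a given instance. We follow their perturbative viewpoint. However, the passage from trusses to frames is singular, because a truss leaves the nodal rotations undetermined, and we seek a conclusion that is uniform in the loads.

### 1.1 Motivation

Two questions arise from Tyburec et al. (2021). They remark that no convex formulation is known for bending-resistant structures. Does one exist? They also prove that the optimality gap closes in the limit when the minimizer is unique, observe that it closes after very few relaxations, and suggest that finite termination might be provable. Is it true, and why are low degrees enough?

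### 1.2 Aims and novelty

We address both questions for design-independent loads.

First, slender frames do have a convex formulation. We give a semidefinite program much smaller than the second relaxation. For almost all element costs it is exact below a volume threshold, simultaneously for all loads that can be carried axially (Theorem 1). For prescribed costs and one load case, it is exact at small volumes whenever the optimal truss is unique and is not a mechanism (Theorem 2). Both statements also hold for the second member of the hierarchy.

Second, frames in general do not have one. Their sets of optimal designs are arbitrary compact semialgebraic sets (Theorem 3). This rules out semidefinite formulations of every size, without any complexity assumption (Theorem 4).

Third, finite termination holds for almost all costs, with no slenderness assumption (Theorem 5). Uniqueness of the minimizer does not imply it (Theorem 6).

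Section 2 fixes the problem and the hierarchy. Sections 3.1–3.4 develop the convex formulation, Section 3.5 proves the impossibility result, and Section 3.6 treats finite termination. Section 4 works out two sample problems, and Section 5 concludes.

## 2 Frame optimization and the moment-sum-of-squares hierarchy

Consider $n$ elements with areas $a\ge0$ and $m$ load cases with fixed loads $f_j$, not all zero. As in Tyburec et al. (2021), each load case may have its own supports. Its stiffness matrix is

$$\sum_{i=1}^n\left(a_iK^{(1)}_{j,i}+a_i^2K^{(2)}_{j,i}+a_i^3K^{(3)}_{j,i}\right),\qquad K^{(k)}_{j,i}\succeq0,$$

and is positive definite for $a>0$. The model includes shells, with thicknesses in place of areas. We put $p=2$ if the cubic terms are absent and $p=3$ otherwise. We minimize the sum of the compliances with weights $\omega_j>0$, subject to $w^Ta\le V$. The costs $w_i>0$ are the element lengths when $V$ is a volume.

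Let $x_i=w_ia_i/V$, so that $x$ ranges over $\Delta=\{x\ge0:\mathbf 1^Tx\le1\}$. Let $K_j(x)$ be the stiffness matrix divided by $V$, and stack the load cases as $K=\bigoplus_jK_j$ and $f=\bigoplus_j\sqrt{\omega_j}f_j$. Then

$$K(x)=\sum_iT_i(x_i),\qquad T_i(t)=tA_i+Vt^2B_i+V^2t^3C_i,\tag{1}$$

where $A_i,B_i,C_i\succeq0$ do not depend on $V$, $\omega$ or the loads. The problem reads

$$J^*=\min_{x\in\Delta}J(x),\qquad J(x)=\sup_u\left(2f^Tu-u^TK(x)u\right).\tag{2}$$

The minimum is attained because $J$ is lower semicontinuous. Setting $V=0$ in (1) defines the *truss problem*, and small $V$ means slender elements. We write

$$A=\sum_iA_i,\qquad M=\sum_i(A_i+B_i+C_i)\succ0,\qquad \overline K=K(\mathbf 1),$$

and $A_S$, $M_S$ for the sums over a subset $S$ of elements. The condition $f\in\operatorname{Im}A$ says that the pin-jointed ground structure can carry the loads.

Tyburec et al. (2021) minimize $\omega^Tc$ subject to

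$$G_j=\begin{pmatrix}c_j&-f_j^T\\-f_j&K_j(x)\end{pmatrix}\succeq0,\qquad 1-\mathbf 1^Tx\ge0,\qquad \bar c-\omega^Tc\ge0,\tag{3a}$$

$$1-(2x_i-1)^{2p-2}\ge0,\qquad 1-(2\omega_jc_j/\bar c-1)^{2p-2}\ge0,\tag{3b}$$

where $\bar c$ is the value of $J$ at the design with equal areas.

Let $\mathcal Q_r$ be the convex cone generated by the squares of polynomials in $(x,c)$ of degree at most $r$ and by the products $v^TGv$. Here $G$ is any constraint in (3), and $v$ is a polynomial vector of degree at most $r-\lceil\deg G/2\rceil$. The relaxation of degree $r$ (Henrion and Lasserre 2006) minimizes $L(\omega^Tc)$ over linear functionals $L$ with $L(1)=1$ and $L\ge0$ on $\mathcal Q_r$. The hierarchy starts at $r=p-1$, so its second member has degree $p$.

**Definition 1** A relaxation is *exact* if (2) has a unique minimizer $x^*$, the relaxation has value $J^*$, and each of its solutions satisfies $L(x)=x^*$.

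In an exact relaxation, the lower bound equals the upper bound $J(L(x))$. This is the zero optimality gap of Tyburec et al. (2021).

**Definition 2** A ground structure with given costs, volume and loads has a *semidefinite formulation* if there is a spectrahedral shadow $\mathcal F\subset\mathbb R^m$ such that $\inf_{c\in\mathcal F}\omega^Tc=J^*$ for all $\omega>0$.

A spectrahedral shadow is a projection of the solution set of a linear matrix inequality. The definition restricts neither the size of this inequality nor the way it is obtained. Every truss problem has a semidefinite formulation, because its matrices $G_j$ are affine.

## 3 Methodology

### 3.1 A small semidefinite relaxation

The first relaxation bounds the compliance by the potential energy of a fixed displacement. We add a term that measures the violation of equilibrium against a stiffer comparison structure, an idea due to Hashin and Shtrikman (1962). For $H\succ0$, write $\|\rho\|_{H^{-1}}^2=\rho^TH^{-1}\rho$.

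**Lemma 1** *If $H\succ0$ and $H\succeq K(x)$, then for every $u$,*

$$J(x)\ge2f^Tu-u^TK(x)u+\|K(x)u-f\|_{H^{-1}}^2.$$

*Proof* Let $\rho=K(x)u-f$. Replacing $u$ by $u+v$ in (2) adds $-2v^T\rho-v^TK(x)v\ge-2v^T\rho-v^THv$. Take $v=-H^{-1}\rho$. ∎

Let $\mathcal Z$ be the span of $1$ and the powers $x_i^k$ with $1\le k\le p$. This is the non-mixed basis of Handa et al. (2025a). Put $R_j(x)=(-f_j\;\;K_j(x))$ and $\overline K_j=K_j(\mathbf 1)$. The unknowns of our program are $c\in\mathbb R^m$ and a linear functional $L$ on the span of the products of two elements of $\mathcal Z$:

$$\begin{aligned}
\min\quad&\omega^Tc\\
\text{s.t.}\quad&L\left(G_j-R_j^T\overline K_j^{-1}R_j\right)\succeq0&&\text{for all }j,\\
&L(1)=1,\quad L(z^2)\ge0&&\text{for all }z\in\mathcal Z,\\
&L\left(x_i(1-x_i)g(x_i)^2\right)\ge0&&\text{for all }i\text{ and }\deg g<p,\\
&L(\mathbf 1^Tx)\le1.
\end{aligned}\tag{4}$$

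This is a linear semidefinite program. It has one block of order $pn+1$, $n$ blocks of order $p$, and one block of the order of $G_j$ for each load case. Its feasible set does not depend on $\omega$. For the 22-element frame of Tyburec et al. (2021), its moment matrix has order 45, against 300 in the second relaxation.

By Lemma 1, applied to each load case, evaluation at a design together with its compliances is feasible. Hence (4) is a relaxation of (2).

**Lemma 2** *Let $1\le k\le2p-2$. Every $L$ feasible in the relaxation of degree $p$ satisfies*

$$L(x_i^2)\le L(x_i),\qquad L\left((1-x_i^k)g^2\right)\ge0$$

*for all affine $g$. The same holds in (4) when $g$ depends on $x_i$ only.*

*Proof* Put $t=2x_i-1$ and $q=2p-2$. For $1\le l\le q$, the polynomial $1-t^l-\frac lq(1-t^q)$ is non-negative on $\mathbb R$ by the arithmetic–geometric mean inequality. It is therefore a sum of squares, and $(1-t^l)g^2\in\mathcal Q_p$. Now $4x_i(1-x_i)=1-t^2$ and $1-x_i^k=2^{-k}\sum_l\binom kl(1-t^l)$.

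In (4), the Markov–Lukács theorem makes $L$ non-negative on every polynomial in $x_i$ of degree at most $2p$ that is non-negative on $[0,1]$. ∎

### 3.2 Optimality conditions with vanishing elements

We call $(x^*,u,\lambda)$ a *stationary triple* if $x^*\ge0$, $\mathbf 1^Tx^*=1$, $\lambda>0$, and

$$\sqrt\lambda\,K(x^*)u=f,\qquad s_i:=1-u^TT_i'(x_i^*)u\ge0,\qquad s_ix_i^*=0.\tag{5}$$

These conditions are necessary even when $K(x^*)$ is singular.

**Lemma 3** *For $V>0$, every minimizer $x^*$ of (2) belongs to a stationary triple.*

*Proof* Let $S$ be the support of $x^*$ and $\Delta'=\{x\in\Delta:x\ge\frac34x^*\}$. The linearization of $K$ at $x^*$ is

$$\widetilde K(x)=\sum_i\left[x_iA_i+Vx_i^*(2x_i-x_i^*)B_i+V^2x_i^{*2}(3x_i-2x_i^*)C_i\right].$$

On $\Delta'$ we have $0\preceq\widetilde K(x)\preceq K(x)$, with $\widetilde K(x^*)=K(x^*)$. The minimax theorem gives

$$J^*=\min_{x\in\Delta'}\sup_v\left(2f^Tv-v^T\widetilde K(x)v\right)=\sup_v\min_{x\in\Delta'}\left(2f^Tv-v^T\widetilde K(x)v\right).$$

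The space $\operatorname{Im}(A+M_S)$ contains $f$ and the ranges of all $\widetilde K(x)$. On this space, $\widetilde K(x)$ is positive definite for $0<x\in\Delta'$. Thus the last supremum is attained at some $v$.

Testing with $x=x^*$ gives $K(x^*)v=f$. It follows that $x^*$ maximizes $\sum_ig_ix_i$ over $\Delta'$, where $g_i=v^TT_i'(x_i^*)v$. Since $\Delta'$ is a neighborhood of $x^*$ in $\Delta$, it maximizes this linear function over $\Delta$. The maximum is $\lambda=\max_ig_i\ge v^TK(x^*)v>0$. Take $u=v/\sqrt\lambda$. ∎

Since $T_i'\succeq A_i$, the vector $u$ of a stationary triple lies in

$$D=\{u:u^TA_iu\le1\text{ for all }i\}.$$

This set is compact only modulo $N=\ker A$, which contains the nodal rotations. The next lemma bounds the component in $N$, however small the individual areas are.

**Lemma 4** *There is a compact set $U\subset D$, independent of $V>0$ and of $f\in\operatorname{Im}A$, such that the vector $u$ of any stationary triple can be replaced by a vector in $U$.*

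*Proof* Write each form $u^TB_iu$ and $u^TC_iu$ as a sum of squares of linear forms, and list all these linear forms as $l_1,l_2,\dots$ Because $M\succ0$, their restrictions span the dual of $N$. For each index set $I$ that gives a basis of this dual, let $\Pi_Iu$ be the point of $u+N$ at which $l_k=0$ for all $k\in I$. The set $U=\operatorname{conv}\bigcup_I\Pi_I(D)$ is compact and lies in $D$.

For positive weights $\pi_k$, the minimizer of $\sum_k\pi_kl_k^2$ on $u+N$ is a convex combination of the points $\Pi_Iu$. This follows from Cramer's rule and the Cauchy–Binet formula (Ben-Tal and Teboulle 1990). By passing to a limit, some minimizer has this form also for non-negative weights.

The bending energy at $x^*$ is such a weighted sum. Since $K(x^*)u$ is orthogonal to $N$, the vector $u$ minimizes it on $u+N$. Choose a minimizer $u'\in U$. Then $u'-u\in N$ has zero bending energy. It is therefore annihilated by all $A_i$, and by $B_i$ and $C_i$ whenever $x_i^*>0$. Hence $u'$ satisfies (5). ∎

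### 3.3 Certificate of exactness

For $H\succ0$, define

$$P(u)=(A_1u\;\cdots\;A_nu),\qquad Q_H(u)=\tfrac12P(u)^TH^{-1}P(u)+\operatorname{diag}\left(1-u^TA_iu\right).$$

The first term of $Q_H$ penalizes a change of design that disturbs equilibrium. The second penalizes material placed in an element that is not fully strained. Exactness follows when these penalties outweigh the possible gain from bending.

**Proposition 1** *Let $V>0$ and $H\succeq\overline K$. Let $(x^*,u,\lambda)$ be a stationary triple, and put $\mu_i=Vu^TB_iu$ and $\nu_i=V^2u^TC_iu$. If*

$$Q_H(u)\succ\operatorname{diag}(7\mu_i+15\nu_i),\tag{6}$$

*then $x^*$ is the unique minimizer of (2), and both (4) and the relaxation of degree $p$ are exact.*

*Proof* Rescale $f$ so that $\lambda=1$. Write $d=x-x^*$, $\|\cdot\|=\|\cdot\|_{H^{-1}}$ and $W(x)=2f^Tu-u^TK(x)u$. Expanding each $T_i$ at $x_i^*$ and using (5) gives

$$W(x)=J(x^*)+(1-\mathbf 1^Tx)+\sum_is_ix_i-\sum_id_i^2\left(\mu_i+(x_i+2x_i^*)\nu_i\right).\tag{7}$$

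Split the residual as $K(x)u-f=\rho_a+\rho_b$, where

$$\rho_a=P(u)d,\qquad\rho_b=\sum_i\left(V\alpha_iB_iu+V^2\alpha_i'C_iu\right),$$

with $\alpha_i=x_i^2-x_i^{*2}$ and $\alpha_i'=x_i^3-x_i^{*3}$. For any $v$ and any real numbers $\alpha_i,\alpha_i'$, the Cauchy–Schwarz inequality gives $2v^T\rho_b\le v^THv+\sum_i(\mu_i\alpha_i^2+\nu_i\alpha_i'^2)$. With $v=H^{-1}\rho_b$ we obtain

$$\|\rho_b\|^2\le\sum_i\left(\mu_i\alpha_i^2+\nu_i\alpha_i'^2\right).\tag{8}$$

This is an inequality between quadratic forms in $(\alpha,\alpha')$. The difference of its sides is thus a sum of squares of elements of $\mathcal Z$, and every feasible $L$ preserves it.

We claim that the objective value $\Omega$ of any feasible point of either relaxation satisfies

$$\Omega\ge L\left(W+\tfrac12\|\rho_a\|^2-\|\rho_b\|^2\right).\tag{9}$$

In (4), test the $j$-th matrix inequality with $(\sqrt{\omega_j},u_j)$, where $u_j$ is the $j$-th block of $u$, and sum over $j$. This gives $\Omega\ge L(W+\|\rho_a+\rho_b\|^2)$, because $\overline K^{-1}\succeq H^{-1}$. Then (9) follows from

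$$\|\rho_a+\rho_b\|^2=\tfrac12\|\rho_a\|^2-\|\rho_b\|^2+\tfrac12\|\rho_a+2\rho_b\|^2.$$

In the hierarchy, test $G_j$ with $(\sqrt{\omega_j},u_j+v_j)$, where $v=-\frac12H^{-1}\rho_a$ is affine in $x$. This gives

$$\Omega\ge L\left(W+\tfrac12\|\rho_a\|^2-\|\rho_b\|^2+\tfrac14\|\rho_a+2\rho_b\|^2+v^T(H-K(x))v\right).$$

The matrix $H-K(x)$ is the sum of $H-\overline K$ and of positive semidefinite matrices multiplied by $1-x_i^k$ with $k\le p$. Lemma 2 therefore yields (9).

It remains to estimate the right-hand side of (9). By Lemma 2,

$$L(x_id_i^2)\le L(d_i^2),\qquad L(\alpha_i^2)\le4L(d_i^2),\qquad\nu_iL(\alpha_i'^2)\le9\nu_iL(d_i^2).$$

For the last two bounds, note that $\alpha_i^2/d_i^2$ and $\alpha_i'^2/d_i^2$ are polynomials in $x_i$ with non-negative coefficients, of sum at most 4 and 9, and that $\nu_i=0$ when $p=2$. Moreover, $s_iL(x_i)\ge s_iL(d_i^2)$, since $s_i>0$ forces $x_i^*=0$. Combining these bounds with (7)–(9), we get

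$$\Omega\ge J(x^*)+\tfrac12L(\|\rho_a\|^2)+\sum_i(s_i-5\mu_i-12\nu_i)L(d_i^2).$$

Finally, $s_i\ge1-u^TA_iu-2\mu_i-3\nu_i$, so

$$\Omega\ge J(x^*)+L\left(d^T\left[Q_H(u)-\operatorname{diag}(7\mu_i+15\nu_i)\right]d\right).$$

By (6), $\Omega\ge J(x^*)$, and equality forces $L(d_i^2)=0$ for all $i$, hence $L(x)=x^*$. Applying this to the evaluation at any minimizer shows that the minimizer is $x^*$ and that both relaxations have value $J^*$. ∎

### 3.4 Convex formulation for slender structures

Call the costs $w$ *regular* if, for every $u\in D$, the vectors $A_iu$ with $u^TA_iu=1$ are linearly independent. This property involves neither bending nor the loads. With $U$ from Lemma 4, put

$$\sigma=\min_{u\in U}\lambda_{\min}\left(Q_M(u)\right),\qquad\beta=\max_{u\in U,\;i}u^T(B_i+C_i)u.$$

**Theorem 1** *For every ground structure and every finite list of support conditions, almost all costs $w$ are regular. For regular costs, $\sigma>0$. If*

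$$0<V<V_0:=\min\left\{1,\frac{\sigma}{15\beta}\right\},$$

*then both (4) and the relaxation of degree $p$ are exact for all weights $\omega>0$ and all loads with $f\in\operatorname{Im}A$. In particular, (4) is a semidefinite formulation.*

*Proof* We have $A_i=K_i^{(1)}/w_i$, where $K_i^{(1)}=\bigoplus_jK_{j,i}^{(1)}$. For a set $I$ of elements, consider the polynomial map $u\mapsto(u^TK_i^{(1)}u)_{i\in I}$. By Sard's theorem, almost every $w$ is such that $w_I$ is a regular value of this map for every $I$. Such costs are regular.

Let the costs be regular and $u\in D$. Both terms of $Q_M(u)$ are positive semidefinite. If $d^TQ_M(u)d=0$, then $d$ is supported on the elements with $u^TA_iu=1$, and $P(u)d=0$. Hence $d=0$. Compactness of $U$ gives $\sigma>0$.

By Lemmas 3 and 4, a minimizer belongs to a stationary triple with $u\in U$. For $V<V_0$ we have $\overline K\preceq M$ and $7\mu_i+15\nu_i\le15V\beta<\sigma$. Proposition 1 applies with $H=M$. ∎

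The matrix $A_i$ depends on the Young modulus $E_i$ and on $w_i$ only through $E_i/w_i$. One may therefore keep the volume constraint and choose the moduli generically instead.

A uniform material need not give regular costs. In that case, a condition on the optimal truss for the given load is enough.

**Theorem 2** *Let the truss problem have a stationary triple $(x^\circ,u^\circ,\lambda^\circ)$, where $x^\circ$ has support $S$, such that*

1. *$u^{\circ T}A_iu^\circ<1$ for $i\notin S$;*
2. *the vectors $A_iu^\circ$, $i\in S$, are linearly independent;*
3. *$\ker A_S=\ker A+\ker M_S$.*

*Then (4) and the relaxation of degree $p$ are exact for all sufficiently small $V>0$. For Euler–Bernoulli frames under one load case with $f\in\operatorname{Im}A$, such a triple exists whenever the optimal truss is unique and is not a mechanism.*

*Proof* Conditions 1 and 2 give $Q_M(u^\circ)\succ0$. Denote the truss compliance by $J_0$. For any stationary triple $(x^*,u,\lambda)$ at $V=0$, Lemma 1 and (7) yield

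$$J_0(x)\ge\lambda\left(1+d^TQ_M(u)d\right),\qquad J_0(x^*)=\lambda.$$

Thus stationary points of a truss problem are optimal, and $x^\circ$ is the unique optimal truss.

Take any sequence $V\to0$, and let $x^V$ minimize $J$ among the designs supported in $S$. Apply Lemmas 3 and 4 to the substructure $S$, on the space $\operatorname{Im}M_S$. They give stationary triples $(x^V,u^V,\lambda^V)$ of the restricted problem with $u^V$ bounded. Since $T_i(t)\preceq tT_i'(t)\preceq3T_i(t)$, we also have

$$f^TM^{-1}f\le J(x^V)\le\lambda^V\le3J(x^V)\le3J_0(x^\circ).$$

A subsequence therefore converges to a stationary triple of the restricted truss problem. By the first paragraph, this limit is $(x^\circ,u^\infty,\lambda^\circ)$ for some $u^\infty$, and (5) gives $u^\infty-u^\circ\in\ker A_S$.

Write $u^\infty-u^\circ=v_1+v_2$ with $v_1\in\ker A$ and $v_2\in\ker M_S$. Replacing $u^V$ by $u^V-v_2$ preserves restricted stationarity, and now $u^V\to u^\circ+v_1$. By condition 1, the triples are eventually stationary for the whole ground structure. Also $Q_M(u^V)\to Q_M(u^\circ)$ and $\mu_i,\nu_i\to0$, so (6) eventually holds. Every sequence $V\to0$ thus contains values at which both relaxations are exact, which proves the first claim.

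For the second claim, write $A_i=b_ib_i^T$. The optimal trusses are $x_i=|q_i|/\|q\|_1$, where $q$ solves the linear program $\min\{\|q\|_1:\sum_iq_ib_i=f\}$. If $x$ is unique, so is $q$, because two solutions differing only in signs would have a cheaper average. Uniqueness of $q$ gives condition 2, and a strictly complementary dual solution (Goldman and Tucker 1956) gives condition 1. If the truss is not a mechanism, a vector in $\ker A_S$ translates none of its nodes. Such a vector is a sum of nodal rotations, which lie in $\ker A$, and translations of unused nodes, which lie in $\ker M_S$. This is condition 3. ∎

### 3.5 Frames without a semidefinite formulation

We now show that, without regularity, no program can take the place of (4). The reason is a universality property in the spirit of Mnëv (1988) and of Kapovich and Millson (2002).

**Theorem 3** *Let $\gamma>0$, and let $X\subset(0,2)^k$ be a nonempty compact semialgebraic set. There is a plane frame of $n$ Euler–Bernoulli elements of unit length, with $E=1$, $I_i=\gamma a_i^2$ and $w=\mathbf 1$, and there are load cases with $f\in\operatorname{Im}A$, with the following property. For every $V>0$, some weights $\omega>0$ give*

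$$\left\{\tfrac nV(a_1,\dots,a_k):a\text{ is globally optimal}\right\}=X.$$

*Proof* *Step 1: load cases.* The frame is a star. Its elements come in opposite pairs $\pm i$, which join a hub at the origin to the points $\pm e_i$. The unit vectors $e_i$ are pairwise non-parallel. Put $y=na/V$ and $\delta=\gamma V/n$, and measure stiffness in units of $V/n$. The designs are the vectors $y\ge0$ with $\mathbf 1^Ty\le n$.

In each load case, the hub is restrained against rotation and loaded by a unit force. Outer ends are free unless stated otherwise, and an element with a free end contributes no stiffness to the hub. We use three types of load case.

(a) The hub slides and is loaded along a unit vector $v$. The outer ends of some elements, none orthogonal to $v$, are held axially. The compliance is $1/g$, where $g=\sum(e_i\cdot v)^2y_{\pm i}$ is summed over these elements.

(b) The hub translates freely, and three elements $1,2,3$ at mutual angles of $120^\circ$ are held axially. Put $s=y_1+y_2+y_3$ and $q=y_1^2+y_2^2+y_3^2$. The hub stiffness $\sum_{i=1}^3y_ie_ie_i^T$ has trace $s$ and determinant $\frac38(s^2-q)$. Two load cases with orthogonal forces therefore have total compliance $8/(3h)$, where $h=s-q/s$.

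(c) For the same triple, the hub slides and is loaded along $v\perp e_1$. Element 1 is held transversally, elements 2 and 3 are held transversally and against rotation, and a further element 0 is held axially. The compliance is $1/\kappa$, where

$$\kappa=(e_0\cdot v)^2y_0+3\delta y_1^2+\tfrac{12}4\delta(y_2^2+y_3^2)=(e_0\cdot v)^2y_0+3\delta q.$$

In all three types, the stiffness matrix is positive definite for $y>0$, and the axially held elements alone can carry the load.

*Step 2: encoding of $X$.* By Lemma 5 in Appendix A, $X$ is a coordinate projection of the compact solution set of a system in variables $\xi_i$. The system consists of affine equations and of equations $\xi_{i_1}^2+\xi_{i_2}^2+\xi_{i_3}^2=1$ on disjoint triples. The affine equations imply that each triple sums to zero. Add a variable $\xi_0$ with the equation $\xi_0=0$. Assign a direction $e_i$ to each variable, with angles of $120^\circ$ inside each triple.

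We may assume that each affine equation has, up to a factor, the form

$$\sum_i\pm(e_i\cdot v)^2\xi_i=\text{const},\tag{10}$$

with its own unit vector $v$. For equations in one or two variables this is automatic, because two directions are linearly independent. For a longer equation $\sum\alpha_i\xi_i=b$, introduce new variables $\xi_i'$ with new directions $e_i'$, and choose $v$ orthogonal to none of them. Then impose $(e_i'\cdot v)^2\xi_i'=\alpha_i\xi_i$ and $\sum(e_i'\cdot v)^2\xi_i'=b$.

Choose $\eta>0$ such that $\eta|\xi_i|<1$ on the solution set. For each coordinate $\xi_l$ of $X$, add an output variable $\xi_{l'}$ with $1+\eta\xi_{l'}=\xi_l$. The formula $y_{\pm i}=1\pm\eta\xi_i$ maps the solution set onto a set $Y$ of positive designs with $\mathbf 1^Ty=n$. The projection of $Y$ onto the output elements is $X$. It suffices to make $Y$ the set of optimal designs and to number the output elements first.

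Let $\mathcal G$ consist of the forms $y_i+y_{-i}$ and, for each equation (10), of the form $\sum(e_i\cdot v)^2y_{\pm i}$ and its mirror image with all signs reversed. Use a load case of type (a) for each $g\in\mathcal G$. Use the load cases (b) and (c) for each triple $t$, with functions $s_t,q_t,h_t,\kappa_t$.

Fix $y^\circ\in Y$. For any function $g$, write $g^\circ=g(y^\circ)$ and $\hat g=g-g^\circ$. The conditions $\hat g=0$, $g\in\mathcal G$, express exactly the affine equations. They imply $s_t=3$ and $y_0=1$, so the forms $s_t$ and $y_0$ lie in the span of $\mathcal G$. Under these conditions, each of $\hat h_t=0$ and $\hat\kappa_t=0$ is equivalent to $q_t=3+\eta^2$, which is the quadratic equation of the triple.

*Step 3: weights.* For any positive numbers $\pi_g$, suitable weights $\omega$ give the objective

$$\Phi=\sum_g\pi_g\frac{(g^\circ)^2}{g}=\text{const}-\sum_g\pi_gg+\sum_g\pi_g\frac{\hat g^2}{g},$$

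where $g$ runs over $\mathcal G$ and all $h_t,\kappa_t$. We need only consider designs at which all these functions are positive, since otherwise the compliance is infinite.

Take $\pi=1$ for $h_t$ and $\pi=1/(9\delta)$ for $\kappa_t$. From $q_t=s_t(s_t-h_t)$ and $s_t^\circ=3$ we obtain

$$h_t+\frac{\kappa_t}{9\delta}=\text{const}+m_t+\tfrac13\hat s_t(\hat s_t-\hat h_t),\qquad m_t=\left(2-\frac{h_t^\circ}3\right)s_t+\frac{(e_0\cdot v_t)^2}{9\delta}y_0,$$

where $v_t$ is the sliding direction in (c). Write $\sum_tm_t=\sum_{\mathcal G}\theta_g'g$. We can also write $\mathbf 1^Ty=\sum_{\mathcal G}\theta_gg$ with all $\theta_g>0$: give each form and its mirror image the same small coefficient, and complete the sum with the forms $y_i+y_{-i}$.

For $g\in\mathcal G$, take $\pi_g=\Lambda\theta_g-\theta_g'$ with $\Lambda$ large. Then, for a constant $\Phi^\circ$,

$$\Phi=\Phi^\circ+\Lambda(n-\mathbf 1^Ty)+\sum_{\mathcal G}\pi_g\frac{\hat g^2}g+\sum_t\left[\frac{\hat\kappa_t^2}{9\delta\kappa_t}+\frac{\hat h_t^2}{h_t}-\tfrac13\hat s_t(\hat s_t-\hat h_t)\right].$$

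In particular, $\Phi=\Phi^\circ$ on $Y$. On the design set, $h_t\le n$ and $g\le n$ for $g\in\mathcal G$. Each bracket is therefore at least $\hat h_t^2/(2n)-n\hat s_t^2$. Since $\hat s_t$ is a fixed linear combination of the $\hat g$, a sufficiently large $\Lambda$ gives

$$\Phi\ge\Phi^\circ+\sum_{\mathcal G}\hat g^2+\frac1{2n}\sum_t\hat h_t^2.$$

By Step 2, the set of minimizers is exactly $Y$. ∎

We combine this with two published facts (Scheiderer 2018). The class of spectrahedral shadows is closed under affine images, products, finite intersections and topological closure. There exist compact convex semialgebraic sets that are not spectrahedral shadows.

**Theorem 4** *There is a plane Euler–Bernoulli frame of uniform material, with finitely many load cases and $f\in\operatorname{Im}A$, that has no semidefinite formulation for any volume $V>0$.*

*Proof* Let $X_0\subset(-\frac12,\frac12)^k$ be compact, convex and semialgebraic, but not a spectrahedral shadow. Apply Theorem 3 to

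$$X=\left\{\left(\tfrac1{1+\xi_l},\tfrac1{1-\xi_l}\right)_{l=1}^k:\xi\in X_0\right\}.$$

For each of the $2k$ output elements, add a load case of type (a) with compliance $1/y_i$. Fix $V$, and let $\mathcal C$ be the set of vectors that dominate the compliance vector of some design.

The set $\mathcal C\subset\mathbb R^m_{\ge0}$ is closed, and $\mathcal C+\mathbb R^m_{\ge0}=\mathcal C$. Its convex hull is closed too. Indeed, take a convergent sequence of convex combinations of $m+1$ points of $\mathcal C$. Along a subsequence, the points whose coefficients have positive limits converge in $\mathcal C$, and the remaining terms converge in $\mathbb R^m_{\ge0}$.

Suppose that $\mathcal F$ is a semidefinite formulation. By separation, both $\operatorname{conv}\mathcal C$ and the closure of $\mathcal F+\mathbb R^m_{\ge0}$ equal

$$\{c:\omega^Tc\ge J^*(\omega)\text{ for all }\omega>0\}.$$

Here a separating vector $\omega\ge0$ can be made positive by adding a small multiple of $\mathbf 1$. Hence $\operatorname{conv}\mathcal C$ is a spectrahedral shadow.

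Extend the weights of Theorem 3 by zeros on the added load cases. They expose a face of $\operatorname{conv}\mathcal C$. By Theorem 3 and the convexity of $X_0$, the projection of this face onto the added coordinates is

$$\left\{(1+\xi_l,1-\xi_l)_{l=1}^k:\xi\in X_0\right\}+\mathbb R^{2k}_{\ge0}.$$

Requiring each pair of coordinates to sum to 2 cuts out an affine copy of $X_0$. Thus $X_0$ is a spectrahedral shadow, a contradiction. ∎

By Theorem 1, an arbitrarily small generic change of the costs gives this same frame a semidefinite formulation at all small volumes.

### 3.6 Finite termination at arbitrary volume

We now allow any volume and any fixed loads, including those carried by bending alone. We rely on Theorem 1.1 of Nie (2014), in the following form. Consider a polynomial problem with scalar inequality constraints, one of which is a ball constraint. Suppose that at every global minimizer the active gradients are independent, their multipliers are positive, and the Hessian of the Lagrangian is positive definite on the tangent space of the active constraints. Then the sum-of-squares bound of some finite degree equals the minimum.

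**Theorem 5** *Fix the ground structure, the loads, $\omega$ and $V$. For almost all costs $w$, every relaxation of sufficiently high degree is exact.*

*Proof* *Step 1: generic minimizers.* We show that, for almost all $w$:

- the minimizer is unique, with some support $S$;
- the Hessian of $J$ on the face $\{x_i=0\text{ for }i\notin S,\ \mathbf 1^Tx=1\}$ is positive definite at the minimizer;
- some stationary triple at the minimizer has $s_i>0$ for all $i\notin S$.

In this step we use the areas $a$ and the unscaled compliance $\mathcal J(a)$, which does not depend on $w$.

On the designs with support exactly $S$, the function $\mathcal J$ is either infinite or smooth. In the second case, let $g=-\nabla_S\mathcal J$, so that $a^Tg\ge\mathcal J>0$. By Lemma 3, a minimizer with support $S$ satisfies

$$w_S=\Psi(a):=\frac{Vg(a)}{a^Tg(a)}.$$

By Sard's theorem, we may assume that $w_S$ is a regular value of $\Psi$. If $d\perp w_S$ and $(\nabla_S^2\mathcal J)d$ is parallel to $w_S$, differentiation gives $\Psi'(a)d=0$, so $d=0$. The Hessian on $w_S^\perp$ is thus nonsingular, and at a minimizer it is positive definite.

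A regular value has countably many preimages $a$. For each of them, let $\lambda'=a^Tg/V$. Consider the vectors $(w_i)_{i\notin S}$ for which some equilibrium displacement $v$ of $a$ satisfies $v^TK_i^{(1)}v\le\lambda'w_i$ for all $i\notin S$. They form a convex set, which contains the actual costs if $a$ is a minimizer. Its boundary has measure zero, and at its interior points all the inequalities can be made strict. The exceptional costs form a semialgebraic set, so Fubini's theorem proves the third property.

The optimal value is semialgebraic in $w$, and so it is differentiable almost everywhere. If $a$ is optimal at $w$, the value at $w'$ is at most $\mathcal J(Va/w'^Ta)$, with equality at $w'=w$. Its gradient at $w$, when it exists, is therefore $\lambda'a$. Together with $w^Ta=V$, this determines $a$.

*Step 2: a scalar problem implied by (3).* Let $z=(x,c)$, let $z^*$ be the optimum of (3), and put $\mathcal Q=\bigcup_r\mathcal Q_r$. Using the triple from Step 1, define $v_j$ by $\sqrt\lambda\,u=\bigoplus_j\sqrt{\omega_j}v_j$. Set

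$$v_j(x)=v_j-K_j(x^*)^\dagger\sum_i(x_i-x_i^*)\,\partial_iK_j(x^*)v_j,\qquad\varphi_j(x)=2f_j^Tv_j(x)-v_j(x)^TK_j(x)v_j(x).$$

Testing $G_j$ with $(1,v_j(x))$ shows that $c_j-\varphi_j\in\mathcal Q$. On the designs with support $S$, the kernel of $K_j$ is constant, and $v_j(x)$ agrees to first order with an exact displacement. On these designs, $\varphi_j$ therefore equals the $j$-th compliance up to $O(|x-x^*|^4)$. For every $i$, the partial derivative of $\sum_j\omega_j\varphi_j$ in $x_i$ at $x^*$ is $-\lambda(1-s_i)$.

Consider the objective $F_\varepsilon=\omega^Tc-\varepsilon|z-z^*|^2$ under the constraints

$$c_j-\varphi_j\ge0,\qquad x_i\ge0\ \ (i\notin S),\qquad1-\mathbf 1^Tx\ge0,\qquad R-|z|^2\ge0.$$

For large $R$, all of them belong to $\mathcal Q$ by the argument of Lemma 2, and the last one is inactive at $z^*$. The others have independent gradients at $z^*$ and positive multipliers $\omega_j$, $\lambda s_i$ and $\lambda$. By Step 1, the second-order condition holds for some $\varepsilon_0>0$. Hence $z^*$ is the only minimizer in some open neighborhood $O$, for all $\varepsilon\le\varepsilon_0$.

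Every point of the compact set $\{|z|^2\le R,\ \omega^Tc\le J^*\}\setminus O$ violates a constraint $G$ of (3). For some constant vector $b$ and some $\eta>0$, the polynomial $b^TGb+\eta\in\mathcal Q$ is negative at that point and positive at $z^*$. Finitely many such polynomials exclude the whole compact set. Add them as constraints. For small $\varepsilon>0$, the point $z^*$ is then the unique global minimizer of the scalar problem.

Nie's theorem gives an $r$ such that $F_\varepsilon-J^*+\eta\in\mathcal Q_r$ for all $\eta>0$. From that degree on, every feasible $L$ satisfies $L(\omega^Tc)\ge J^*+\varepsilon L(|z-z^*|^2)$, which implies exactness. ∎

## 4 Sample problems

Both problems use plane Euler–Bernoulli elements with $E=1$ and $I_i=\gamma a_i^2$, clamped supports, one load case, and a volume constraint. They are solved analytically.

### 4.1 Range of exactness for a two-element frame

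Take the geometry of the motivating problem of Tyburec et al. (2021). Two elements of length $\ell=\sqrt5/2$ join the supports $(0,0)$ and $(0,1)$ to a free node at $(1,\frac12)$. We apply an arbitrary force at this node.

A displacement $u$ is described by the axial strains $\epsilon_1,\epsilon_2$ and the nodal rotation $\vartheta$. The chord rotations are $\psi_1=(3\epsilon_1-5\epsilon_2)/4$ and $\psi_2=(5\epsilon_1-3\epsilon_2)/4$. With $\tau=12\gamma V/\ell^3$,

$$u^TA_iu=\epsilon_i^2,\qquad\mu_i=\tau\left(\vartheta^2/3-\vartheta\psi_i+\psi_i^2\right).$$

In a stationary triple, $|\epsilon_i|\le1$, and moment equilibrium places $\vartheta$ between $\frac32\psi_1$ and $\frac32\psi_2$. By convexity, it suffices to evaluate $\mu_i$ at these two rotations and at $\epsilon_i=\pm1$. This gives $\mu_i\le\tau$.

For arbitrary strains, the displacement $v$ with $\vartheta=\frac34(\psi_1+\psi_2)$ satisfies $v^T\overline Kv\le(1+\tau)(\epsilon_1^2+\epsilon_2^2)$. Inserting such $v$ into $\|\rho\|^2_{\overline K^{-1}}=\max_v(2v^T\rho-v^T\overline Kv)$ shows that $Q_{\overline K}(u)\succeq\frac1{2(1+\tau)}I$ on $D$. Condition (6) thus holds if $14\tau(1+\tau)<1$, and in particular for $\tau\le1/15$.

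For rectangular sections, $\tau=2(h/\ell)^2$, where $h$ is the depth in the design with equal areas. Program (4) is therefore exact for every force once $\ell/h\ge\sqrt{30}\approx5.5$. This covers the range in which Euler–Bernoulli theory is normally used.

### 4.2 A unique optimum that no relaxation attains

Join a free node at the origin to supports at $(1,0)$, $(\frac45,\frac25)$ and $(\frac12,\frac12)$, and apply a unit force along the first element.

**Theorem 6** *For all sufficiently small $V>0$, this frame has the unique minimizer $x^*=(1,0,0)$, with $J^*=1$. Every relaxation in the hierarchy has value strictly less than 1.*

*Proof* Order the degrees of freedom as two translations and one rotation. Then $f=(1,0,0)^T$ and $A_i=b_ib_i^T$, where

$$b_1=(1,0,0)^T,\qquad b_2=(1,\tfrac12,0)^T,\qquad b_3=(1,1,0)^T.$$

With $u=f$, the triple $(x^*,u,1)$ is stationary, and all $s_i$ vanish. Moreover, $B_1u=0$, while $\mu_2$ and $\mu_3$ are positive multiples of $V$.

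The second component of $\rho_a$ is $x_2/2+x_3$, and its square is at least $(x_2^2+x_3^2)/4$ on $\Delta$. For $V\le1$, apply (7)–(9) with $H=M$ to the evaluation at $x$. This gives

$$J(x)\ge1+(1-\mathbf 1^Tx)+\sum_{i=2}^3\left(\frac1{8\lambda_{\max}(M)}-2\mu_i\right)x_i^2,$$

which proves the first claim.

Since $K(x^*)\succ0$, the function $f^TK(x)^{-1}f$ is smooth near $x^*$, including where $x_2$ or $x_3$ is negative. It equals $W(x)+\|K(x)u-f\|^2_{K(x)^{-1}}$. On the plane $x_1=1-x_2-x_3$, it therefore has the expansion

$$1-\mu_2x_2^2-\mu_3x_3^2+\left[K(x^*)^{-1}\right]_{22}(x_2/2+x_3)^2+O\left(|(x_2,x_3)|^3\right).\tag{11}$$

Its Hessian is negative in the direction $(2,-1)$.

Suppose that a relaxation has value 1. Because $\bar c>1$, all constraints in (3) are strict on some ball, and the moments of that ball are strictly feasible. Semidefinite duality then gives $c-1\in\mathcal Q_r$. Substitute $x_1=1-x_2-x_3$ and $c=f^TK(x)^{-1}f$ into this representation. For $(x_2,x_3)$ in a full neighborhood of the origin, all constraints hold except possibly the bounds on $x$. Hence

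$$c-1=\chi+\sum_{i=1}^3\varsigma_i\,x_i(1-x_i),$$

where $\chi$ and the $\varsigma_i$ are smooth and non-negative near the origin.

Evaluating at the origin gives $\chi(0)=0$, so $\nabla\chi(0)=0$. Comparing gradients then gives $\varsigma_1(0)+\varsigma_2(0)=\varsigma_1(0)+\varsigma_3(0)=0$. Each $\varsigma_i$ thus vanishes to second order, and the sum is of third order. The Hessian of (11) must then equal that of $\chi$, which is positive semidefinite. This is a contradiction. ∎

The last argument adapts a known obstruction on the orthant, see Nie (2014, Example 3.3(b)), who credits Scheiderer. The optimal truss here is unique, but it is a single bar and hence a mechanism. That hypothesis of Theorem 2 therefore cannot be dropped.

Expansion (11) also shows that the compliance of this frame is non-convex at arbitrarily small areas. Nevertheless, Theorem 1 applies to it for almost all costs. Exactness of (4) thus does not come from convexity of $J$.

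## 5 Conclusions

The existence of a convex formulation for frames is governed by slenderness together with the degeneracy of the underlying truss problem. For almost all element costs, the program (4) solves every sufficiently slender problem whose loads can be carried axially. The second member of the hierarchy does the same, which gives a rigorous setting for the low-degree convergence seen in computations. For exceptional costs, a frame may have no semidefinite formulation at any volume. Finite termination of the hierarchy holds for almost all costs, and it can fail for three elements with a unique optimum.

The results have three limits. The threshold $V_0$ depends on the conditioning of the ground structure, and we do not bound it in terms of $n$ alone, although (6) can be checked for any computed design. Self-weight and design-independent stiffness are not covered by the positive results. Theorems 3 and 4 use the freedom of the model to change the supports between load cases, and we do not know whether they hold with common supports.

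## Appendix A Encoding of semialgebraic sets

The following reduction uses a classical way of expressing squares through reciprocals, see, e.g., Abrahamsen et al. (2018).

**Lemma 5** *Every compact semialgebraic set $X$ is a coordinate projection of a compact set defined by affine equations and by equations $\xi_{i_1}^2+\xi_{i_2}^2+\xi_{i_3}^2=1$ on disjoint triples, where the affine equations imply $\xi_{i_1}+\xi_{i_2}+\xi_{i_3}=0$.*

*Proof* A closed semialgebraic set is a finite union of sets $\{g_{l1}\ge0,\dots,g_{lN}\ge0\}$ (Bochnak et al. 1998, Theorem 2.7.2). The equation $\prod_l\sum_k(g_{lk}-t_k^2)^2=0$, with new variables $t_k$, defines a compact set that projects onto $X$.

Introduce variables for the intermediate results of this polynomial, and express products through squares by polarization. Only affine equations and equations $\beta=\alpha^2$ remain. By rescaling, we may assume $|\alpha|\le\frac12$ on the solution set.

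Replace each equation $\beta=\alpha^2$ by

$$(1+\alpha)\zeta_1=1,\qquad(1-\alpha)\zeta_2=1,\qquad(1-\beta)\frac{\zeta_1+\zeta_2}2=1.$$

These equations imply $\beta=\alpha^2$, and every previous solution extends uniquely. Each has the form $st=1$, with $s,t$ affine and $s\in[\frac12,2]$ on the solution set. Replace it by

$$\left(\frac{s+t}2\right)^2+\zeta^2=2,\qquad\left(\frac{s-t}2\right)^2+\zeta^2=1.$$

The difference of these equations is $st=1$. Conversely, a real $\zeta$ exists because $|s-t|/2\le\frac34$.

Every nonlinear equation now has the form $l_1^2+l_2^2=1$ with $l_1,l_2$ affine. Let $p_1,p_2$ be an orthonormal basis of the plane of zero-sum vectors in $\mathbb R^3$. Introduce a new triple equal to $l_1p_1+l_2p_2$, and require it to have norm 1. Each step preserves compactness of the solution set and its projection onto $X$. ∎
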